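\documentclass[10pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title[A rule of three for the FDR]{A rule of three for false discovery rate control with arbitrarily dependent binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two equally large groups of independent subjects are compared on many binary responses whose joint distribution is unrestricted. Effects are measured by a quantity $\Delta$ which, for rare events, is the expected number of excess events under treatment. If a procedure controls the false discovery rate (FDR) at level $\alpha$ for all joint distributions, then for every $u\ge0$ the expected proportion of its discoveries with $\Delta\le u$ is at most $\alpha e^u$. We show that this is essentially the only restriction when the groups are large, the responses turn out to be weakly correlated and a fixed fraction of the hypotheses is rejected. For independent rare events with rates drawn from a fixed distribution, we obtain the exact limiting power of procedures whose FDR control holds in finite samples under arbitrary dependence. If all effects stay below $\log(1/\alpha)$, which is about $3$ for $\alpha=0.05$, no positive power can be guaranteed. If all non-null effects stay above this value, the optimum equals the power of an oracle that knows the model.
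\end{abstract}
\maketitle

\section{Introduction}
Suppose that $n$ binary responses, for instance adverse events, are recorded in a treatment group and a control group, and that we wish to list those responses which are more frequent under treatment. For large $n$ it is customary to control the false discovery rate (FDR) of \citet{BH95}. Since all responses come from the same subjects, they are dependent, usually in an unknown way. The procedure of \citet{BY01}, abbreviated BY, is valid for any dependence. It divides the level by roughly $\log n$, and \citet{GR08} showed that for general $p$-values this factor is sharp.

When events are rare, more power is lost because the tests are discrete. \citet{Heyse11} proposed to recover it by working with the sum $G$ of the null distribution functions of the $p$-values. \citet{Doehler16} combined this device with the BY factor, and gave an example in which Heyse's more powerful procedure exceeds its level. He also asked whether adapting to the number of true hypotheses could give further gains under arbitrary dependence. For independent tests much has been learned since. There are valid modifications of Heyse's procedure \citep{DDR18} and a bound on its FDR \citep{BS25}, and the optimal power in mixture models is known \citep{SC07,NW23}. For dependent tests, \citet{FL22} obtain finite-sample control when conditional null distributions are available. \citet{Xu25} describe all valid procedures in terms of e-values and improve BY uniformly, but this description does not say how much power can be reached.

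In this paper we determine how much power must be given up for a guarantee under arbitrary dependence, in the two-sample model with $N$ independent subjects per group. The answer does not involve $\log n$. Let $\Delta_j$ be the effect of response $j$, measured roughly in expected excess events. Every procedure that is valid for all joint distributions satisfies
\begin{equation}\label{eq:rule}
\E\left[\text{proportion of discoveries with }\Delta_j\le u\right]\le\alpha e^u\qquad\text{for all }u\ge0
\end{equation}
(Theorem~\ref{thm:nec}). For $u=0$ this is FDR control itself, and it ceases to be a restriction at $u=\log(1/\alpha)\approx3$ when $\alpha=0.05$. We call \eqref{eq:rule} the rule of three, after the rule for interpreting zero counts \citep{HL83}.

Our main result is a converse (Theorem~\ref{thm:suf}). We construct a procedure which audits lists of discoveries produced by any method from all but a small fraction of the subjects. It controls the FDR for all $n$, all $N$ and all joint distributions. If $N$ is large, the responses are weakly correlated on average and the control rates are at most $1/2$, then with high probability it accepts every such list that contains a fixed fraction of the hypotheses and obeys the rule of three with a little slack. For independent rare events with rates drawn from an unknown distribution, the two results give the exact optimal power as $n,N\to\infty$ (Theorems~\ref{thm:env} and~\ref{thm:avg}). The optimum is the value of a constrained Bayes problem. In this model BY and its discrete modification have limiting power zero. Our constants are very large, so these results describe what is possible and do not yet give a method for small samples.

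Several ingredients have precedents. The short proof of \eqref{eq:rule} is a contamination argument in the manner of \citet{BS56}. That marginal null hypotheses do not justify methods based on joint exchangeability is discussed by \citet{Huang06} and \citet{WT08}. We use sample splitting as in \citet{WR09}. We estimate the proportion of small effects by deconvolution, as do \citet{Jin08} and, from a pilot sample of independent statistics, \citet{BVJ20}. A data-based certificate for a dependence condition is used in a Gaussian model by \citet{Oh26}. To our knowledge, the sufficiency of \eqref{eq:rule} and the resulting optimal power are new.

Section~\ref{sec:theory} contains the theoretical results and Section~\ref{sec:examples} two numerical examples. A discussion follows, and three lemmas are proved in the appendices.

\section{Theoretical results}\label{sec:theory}
All FDR guarantees below rest on the following assumption alone.
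\begin{assumption}\label{ass}
The response vectors $X_1,\dots,X_N$ of the treatment group and $Y_1,\dots,Y_N$ of the control group are independent, with $X_i\sim P$ and $Y_i\sim Q$. Here $P$ and $Q$ are arbitrary distributions on $\{0,1\}^n$.
\end{assumption}
Let $p_j=\E X_{1j}$ and $q_j=\E Y_{1j}$. We test $H_j:p_j\le q_j$ for $j=1,\dots,n$. The \emph{effect} of response $j$ is
\[
\Delta_j=N\log\frac{1-q_j}{1-p_j}\in[-\infty,\infty],
\]
with $\Delta_j=0$ if $p_j=q_j=1$. Thus $H_j$ is true exactly when $\Delta_j\le0$, and $\Delta_j\approx N(p_j-q_j)$ for rare events. For a list $L\subset\{1,\dots,n\}$ and $u\in[0,\infty]$ put
\[
V_u(L)=|\{j\in L:\Delta_j\le u\}|,\qquad \FDP_u(L)=\frac{V_u(L)}{|L|\vee1}.
\]
The number of true discoveries is $\TD(L)=|L|-V_0(L)$. A procedure returns a list $\cR$ that depends on the data and possibly on independent randomisation. We call it \emph{valid} at level $\alpha\in(0,1)$ if $\FDR=\E\,\FDP_0(\cR)\le\alpha$ for all $P$ and $Q$.

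\subsection{A necessary condition}
\begin{theorem}\label{thm:nec}
If $\cR$ is valid at level $\alpha$, then $\E\,\FDP_u(\cR)\le\alpha e^u$ for all $P$, $Q$ and $u\ge0$.
\end{theorem}
\begin{proof}
Let $\theta=e^{-u/N}$ and $Q'=\theta Q+(1-\theta)\delta_{(1,\dots,1)}$, so that a small fraction of the control population has every event. The new rates satisfy $1-q_j'=\theta(1-q_j)$. Hence $H_j$ is true under $(P,Q')$ exactly when $\Delta_j\le u$ under $(P,Q)$. As measures, $(Q')^{\otimes N}\ge\theta^NQ^{\otimes N}=e^{-u}Q^{\otimes N}$. Therefore
\[
\alpha\ge\FDR_{P,Q'}\ge e^{-u}\,\E_{P,Q}\FDP_u(\cR).\qedhere
\]
\end{proof}

\subsubsection*{Comments}
If $p_j\ge q_j$ for all $j$, the bound also holds for procedures that are valid only for the point hypotheses $p_j=q_j$. To see this, replace $\delta_{(1,\dots,1)}$ by a product measure chosen so that $q_j'=p_j$ whenever $\Delta_j\le u$.

The discrete BY procedure is not valid in the above sense when it is applied to Fisher's exact tests with $G$ computed from the observed totals. It is the step-up procedure which compares $G(PV_{(r)})$ with $\alpha r/D$, where $PV_{(r)}$ is the $r$th smallest $p$-value, $G=\sum_jF_j$ and $D=\sum_{i\le n}1/i$. Take $N=n$, all $q_j=0$, and independent responses with $\Delta_j=u>0$. Let $k=\lceil\log_2(D/\alpha)\rceil=O(\log\log n)$, and let $r$ be the number of responses with at least $k$ events. Each response has at least $k$ events with probability $n^{-o(1)}$, so $r\ge1$ with probability tending to one. These $r$ responses have $p$-values at most $2^{-k}$, and no other table can attain a $p$-value as small as theirs. Hence $G(PV_{(r)})\le r2^{-k}\le\alpha r/D$ and the procedure rejects. By the proof above, its FDR under $(P,Q')$ is at least $e^{-u}-o(1)$. This does not contradict Proposition~1 of \citet{Doehler16}, in which the null distribution functions $F_j$ are fixed. Under $Q'$, the totals of the other responses carry information about the $j$th $p$-value.

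\subsection{The condition is essentially sufficient}
The distribution $Q'$ contains subjects who influence all tests at once. If the sample contains no such subject, we may act as if the data came from a population from which they have been removed. The first lemma shows that the tests are then nearly independent, whatever $P$ is.

For the treatment group define
\[
\hat C_{jl}=\sum_{i=1}^N(X_{ij}-\bar X_j)(X_{il}-\bar X_l),\qquad
\hat r_{jl}=\frac{\hat C_{jl}}{\sqrt{(1+\hat C_{jj})(1+\hat C_{ll})}},
\]
and let $\Lambda(X)$ be the largest eigenvalue of the matrix $(\hat r_{jl}/n)$. Define $\Lambda(Y)$ in the same way. We write $X_{\cdot j}=(X_{1j},\dots,X_{Nj})$.

\begin{lemma}\label{lem:gate}
For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for all $n$, all $N\ge1/\gamma$ and all $P$, at least one of the following holds.
\begin{itemize}
\item[(i)] $\Pr(\Lambda(X)\le\gamma)\le\delta$.
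\item[(ii)] There is a non-random set $T\subset\{0,1\}^n$ with $P(T)>0$ such that
\[
\Pr(\Lambda(X)\le\gamma,\ X_i\notin T\text{ for some }i)\le\delta .
\]
Moreover, if the $X_i$ are drawn independently from $P(\cdot\mid T)$, then for all functions $f_j:\{0,1\}^N\to[-1,1]$ we have $\Var\sum_jf_j(X_{\cdot j})\le\delta n^2$.
\end{itemize}
\end{lemma}

Conversely, $\Lambda$ is small when the responses are in fact weakly correlated. Let $\rho_{jl}$ be the correlation of responses $j$ and $l$ under $P$, taken as $0$ if one of them is constant. Put $\bar\rho(P)=n^{-2}\sum_{j,l}|\rho_{jl}|$. For independent responses $\bar\rho(P)\le1/n$.

\begin{lemma}\label{lem:open}
We have $\E\Lambda(X)^2\le3(\bar\rho(P)+1/N)^{1/4}$. For all $f_j:\{0,1\}^N\to[-1,1]$ we have $\Var\sum_jf_j(X_{\cdot j})\le\bar\rho(P)\,n^2$.
\end{lemma}

Next we need to estimate $V_u(L)$. Fix $\eps\in(0,\alpha/5)$, let $m=\lceil\eps N\rceil$, and call the last $m$ subjects of each group the \emph{holdout}. Let $U_j$ and $U_j'$ be the numbers of holdout indices $i$ with $(X_{ij},Y_{ij})=(1,0)$ and $(0,1)$, respectively. The estimate has a limited resolution, which we measure on the scale
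\[
s_j=\sqrt{1+N(p_j+q_j)}\quad\text{if }q_j\le1/2,\qquad s_j=\infty\quad\text{otherwise.}
\]
Accordingly, let $V_u^\eps(L)=|\{j\in L:\Delta_j\le u+\eps s_j\}|$.

\begin{lemma}\label{lem:kernel}
For every $u\ge0$ there is a bounded function $g_u:\mathbb N_0^2\to\mathbb R$ such that, for all $N$ beyond a bound depending only on $u$ and $\eps$, and for all $p_j,q_j\in[0,1]$,
\[
\ind\{N(p_j-q_j)\le u\}\le\E g_u(U_j,U_j')\le\ind\{\Delta_j\le u+\eps s_j\}+\eps .
\]
\end{lemma}

Let $\cU=\{0,\eps,\dots,J\eps\}$ with $J=\lceil\eps^{-1}\log(2/\alpha)\rceil$, and let $B\ge1$ bound $|g_u|$ for $u\in\cU$. Take $\gamma$ from Lemma~\ref{lem:gate} with $\delta=\eps^6/(4B^2)$. Choose $N_0\ge1/\gamma$ so that Lemma~\ref{lem:kernel} applies for all $u\in\cU$ and $N\ge N_0$. These quantities depend only on $\alpha$ and $\eps$. The \emph{audit} is the following procedure.
\begin{enumerate}
\item Compute at most $1/\eps$ candidate lists from the subjects outside the holdout, by any method.
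\item If $N<N_0$ or $\Lambda(X)\vee\Lambda(Y)>\gamma$, reject nothing. This step uses all subjects.
\item For each candidate $L$ compute $\hat V_u(L)=\sum_{j\in L}g_u(U_j,U_j')+\eps^2n$. The candidate \emph{passes} if $|L|\ge\eps n$ and
\begin{equation}\label{eq:pass}
\hat V_u(L)/|L|\le(\alpha-\eps)e^{u-\eps}\qquad\text{for all }u\in\cU.
\end{equation}
\item Return a passing candidate that maximises $|L|-\hat V_0(L)$. If none passes, reject nothing.
\end{enumerate}

\begin{theorem}\label{thm:suf}
Let Assumption~\ref{ass} hold and let $0<\eps<\alpha/5$.
\begin{itemize}
\item[(a)] For all $n$ and $N$ and any choice of candidates, the audit is valid at level $\alpha$.
\item[(b)] There is a constant $C(\alpha,\eps)$ such that the following holds with probability at least $1-C(\alpha,\eps)\,(\bar\rho(P)+\bar\rho(Q)+1/N)^{1/4}$. Every candidate with $|L|\ge\eps n$ and
\begin{equation}\label{eq:slack}
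V_u^\eps(L)/|L|\le(\alpha-5\eps)e^u\qquad\text{for all }u\ge0
\end{equation}
passes, and for each such candidate $\TD(\cR)\ge|L|-V_0^\eps(L)-3\eps n$.
\end{itemize}
\end{theorem}

\begin{proof}
For a fixed list $L$ let $F=\sum_{j\in L}g_u(U_j,U_j')$. Given one group, $F/B$ is a sum of the form $\sum_jf_j$ considered in Lemmas~\ref{lem:gate} and~\ref{lem:open} for the other group. Since the groups are independent, the Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\Var F\le\E\Var(F\mid Y)+\E\Var(F\mid X).
\end{equation}

(a) We may assume $N\ge N_0$. If case (i) of Lemma~\ref{lem:gate} holds for $P$ or for $Q$, then $\FDR\le\delta\le\alpha$. Otherwise let $T_1$ and $T_2$ be the sets from case (ii). Put $\kappa_1=1-P(T_1)$, $\kappa_2=1-Q(T_2)$ and $u_0=N(\kappa_1+\kappa_2)$. Let $\mathcal E$ be the event that all $X_i$ lie in $T_1$ and all $Y_i$ lie in $T_2$. Then $\Pr(\mathcal E)\le e^{-u_0}$ and
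\begin{equation}\label{eq:split}
\FDR\le2\delta+e^{-u_0}\,\E[\FDP_0(\cR)\mid\mathcal E].
\end{equation}
If $u_0>J\eps$, the right-hand side is at most $2\delta+\alpha/2\le\alpha$. So let $u_0\le J\eps$, and let $u$ be the smallest element of $\cU$ with $u\ge u_0$.

Given $\mathcal E$, the subjects are independent with distributions $P(\cdot\mid T_1)$ and $Q(\cdot\mid T_2)$. In particular the holdout is still independent of the candidates, which we now treat as fixed. The conditional rates $\tilde p_j,\tilde q_j$ differ from $p_j,q_j$ by at most $\kappa_1$ and $\kappa_2$. Hence every true $H_j$ has $N(\tilde p_j-\tilde q_j)\le u$, and Lemma~\ref{lem:kernel} yields $\E[F\mid\mathcal E]\ge V_0(L)$. By \eqref{eq:ES} and Lemma~\ref{lem:gate}, $\Var(F\mid\mathcal E)\le2B^2\delta n^2$.

By Chebyshev's inequality and a union bound, all candidates satisfy $V_0(L)\le\hat V_u(L)$, except with conditional probability at most $2B^2\delta/\eps^5=\eps/2$. Outside this exceptional event every passing candidate has
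\[
\FDP_0(L)\le(\alpha-\eps)e^{u-\eps}\le(\alpha-\eps)e^{u_0}.
\]
Inserting this in \eqref{eq:split} gives $\FDR\le2\delta+(\alpha-\eps)+\eps/2\le\alpha$.

(b) Write $\eta=\bar\rho(P)+\bar\rho(Q)+1/N$. By taking $C(\alpha,\eps)$ large we may assume $N\ge N_0$ and $\eta\le1$. By Lemma~\ref{lem:open}, the audit stops at step 2 with probability at most $6\eta^{1/4}/\gamma^2$. The same lemma and \eqref{eq:ES} give $\Var F\le B^2\eta n^2$. Thus $|F-\E F|\le\eps^2n$ for all candidates and all $u\in\cU$, except with probability at most $(J+1)B^2\eta/\eps^5$. Outside these two exceptional events, Lemma~\ref{lem:kernel} shows that every candidate with $|L|\ge\eps n$ satisfies
\begin{equation}\label{eq:good}
V_0(L)\le\hat V_0(L),\qquad \hat V_u(L)\le V_u^\eps(L)+3\eps|L|\quad\text{for }u\in\cU.
\end{equation}
Since $\alpha-2\eps\le(\alpha-\eps)e^{-\eps}$, condition \eqref{eq:slack} now implies \eqref{eq:pass}. Finally,
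\[
\TD(\cR)\ge|\cR|-\hat V_0(\cR)\ge|L|-\hat V_0(L)\ge|L|-V_0^\eps(L)-3\eps n.\qedhere
\]
\end{proof}

\subsubsection*{Comments}
The two theorems meet in \eqref{eq:split}. Removing subjects can create spurious effects of size $u_0$, but the sample avoids the removed subjects with probability at most $e^{-u_0}$. For the constant to match that of Theorem~\ref{thm:nec}, step 2 has to look at all subjects and not only at the holdout.

\subsection{Optimal power for rare events}
We evaluate power in the following \emph{rare event model}, while still requiring validity for all $P$ and $Q$. Let $\pi$ be a probability distribution on $[0,\infty)^2$ with $\pi_1=\pi(\lambda>\mu)>0$. Draw $(\lambda_j,\mu_j)$ independently from $\pi$ and put
\[
p_j=1-e^{-\lambda_j/N},\qquad q_j=1-e^{-\mu_j/N},\qquad\text{so that}\quad\Delta_j=\lambda_j-\mu_j .
\]
Given these rates, all responses are independent. We let $n,N\to\infty$ at any relative speed. A sequence of procedures \emph{guarantees power} $\beta$ if $\Pr(\TD(\cR)\ge cn)\to1$ for every $c<\beta\pi_1$. In other words, with probability tending to one it detects a proportion of at least $\beta-o(1)$ of the false hypotheses.

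A \emph{rule} is a function $\varphi:\mathbb N_0^2\to[0,1]$, giving the probability of rejection for each pair of counts. Let $(\lambda,\mu)\sim\pi$ and, given this pair, let $a$ and $b$ be independent Poisson variables with means $\lambda$ and $\mu$. Define
\[
A_u(\varphi)=\E\left[\varphi(a,b)\ind\{\lambda-\mu\le u\}\right],\qquad A(\varphi)=A_\infty(\varphi).
\]
Call $\varphi$ \emph{feasible} at level $\alpha$ if $A_u(\varphi)\le\alpha e^uA(\varphi)$ for all $u\ge0$, and put
\[
\Pi(\alpha,\pi)=\frac1{\pi_1}\sup\{A(\varphi)-A_0(\varphi):\varphi\text{ is feasible at level }\alpha\}.
\]
We call $\alpha$ \emph{critical} for $\pi$ if $\Pi(\alpha,\pi)>0$ but $\Pi(\alpha',\pi)=0$ for all $\alpha'<\alpha$. Each $\pi$ has at most one critical level.

\begin{theorem}\label{thm:env}
Consider the rare event model and procedures that are valid at level $\alpha$ for all $P$ and $Q$.
\begin{itemize}
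\item[(a)] No sequence of such procedures guarantees power greater than $\Pi(\alpha,\pi)$, even if it is designed with knowledge of $\pi$.
\item[(b)] There is a sequence of such procedures, not depending on $\pi$, which guarantees power $\Pi(\alpha,\pi)$ for every $\pi$ for which $\alpha$ is not critical.
\end{itemize}
\end{theorem}

For the upper bound we associate a limiting rule with an arbitrary sequence of procedures.

\begin{lemma}\label{lem:limit}
In the rare event model, let $\cR$ be any sequence of procedures. Let $w\in[0,1]$ be a function of $\cR$ with $\E w\to w_*>0$. Then there is a rule $\varphi$ such that, along a subsequence, $\E[wV_u(\cR)]/n\to w_*A_u(\varphi)$ for all $u\in[0,\infty]$.
\end{lemma}
\begin{proof}
Let $t_j=(\sum_iX_{ij},\sum_iY_{ij})$ and $f_N(t)=\Pr(t_1=t)$. For $f_N(t)>0$ put
\[
\varphi_N(t)=\frac1{n\,\E w}\sum_{j=1}^n\E[w\ind\{j\in\cR\}\mid t_j=t]\le\frac1{\E w},
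\]
and put $\varphi_N(t)=0$ otherwise. By sufficiency and independence over $j$, the pair $(\lambda_j,\mu_j)$ is conditionally independent of the data given $t_j$. Hence
\begin{equation}\label{eq:limit}
\frac{\E[wV_u(\cR)]}{n\,\E w}=\sum_t\varphi_N(t)\Pr(t_1=t,\ \Delta_1\le u).
\end{equation}
Let $\hat f(t)$ be the proportion of indices with $t_j=t$. Since $\E|\hat f(t)-f_N(t)|\le n^{-1/2}$,
\[
\varphi_N(t)f_N(t)\le\frac{\E[w\hat f(t)]}{\E w}\le f_N(t)+\frac{1}{\sqrt n\,\E w}.
\]
The distribution of $(\lambda_1,\mu_1,t_1)$ converges in total variation to that of $(\lambda,\mu,(a,b))$. Pass to a subsequence along which $\varphi_N$ converges pointwise. By the last display its limit is at most $1$ on the support of $(a,b)$. Let $\varphi$ be this limit on the support and $0$ elsewhere, and pass to the limit in \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
(a) Suppose that $\Pr(\TD(\cR)\ge cn)\to1$ with $c\in(0,1]$. Put $w=\min(1,cn/|\cR|)\in[c,1]$. Along a subsequence $\E w\to w_*\ge c$, and Lemma~\ref{lem:limit} gives a rule $\varphi$.

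We have $w|\cR|\le cn$, with equality with probability tending to one. So $w_*A(\varphi)=c$. Next, $wV_u(\cR)\le cn\,\FDP_u(\cR)$. Theorem~\ref{thm:nec}, applied conditionally on the rates, gives $w_*A_u(\varphi)\le\alpha e^uc$. Hence $\varphi$ is feasible. Finally $w\,\TD(\cR)\ge wcn$ with probability tending to one, so $A(\varphi)-A_0(\varphi)\ge c$. Therefore $c\le\pi_1\Pi(\alpha,\pi)$.

(b) Let $\eps$ be the smallest number of the form $1/k$, with an integer $5/\alpha<k\le n$, such that $C(\alpha,\eps)(2/n+1/N)^{1/4}\le\eps$. If there is none, reject nothing. Then $\eps\to0$, and the exceptional probability in Theorem~\ref{thm:suf}(b) tends to zero.

Enumerate the rules with finite support and rational values as $\varphi_1,\varphi_2,\dots$. Let $t_j'$ be the pair of counts of response $j$ outside the holdout, and let $\zeta_1,\dots,\zeta_n$ be independent uniform variables on $(0,1)$. We apply the audit to the candidates
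\[
L_k=\{j:\zeta_j\le\varphi_k(t_j')\},\qquad k\le1/\eps .
\]
This procedure is valid by Theorem~\ref{thm:suf}(a).

For fixed $(\lambda_j,\mu_j)$, the counts $t_j'$ converge to independent Poisson variables with these means, and $\eps s_j\to0$. Dominated convergence and Chebyshev's inequality give, for fixed $k$ and $u$,
\begin{equation}\label{eq:LLN}
|L_k|/n\to A(\varphi_k),\qquad V_u^\eps(L_k)/n\to A_u(\varphi_k)\qquad\text{in probability.}
\end{equation}
Suppose that $A(\varphi_k)>0$ and that $\varphi_k$ is feasible at a level $\alpha'<\alpha$. Choose $\alpha''$ and $h>0$ with $\alpha'e^h<\alpha''<\alpha$. Apply \eqref{eq:LLN} at finitely many multiples of $h$ and use monotonicity in $u$. With probability tending to one we obtain $V_u^\eps(L_k)\le\alpha''e^u|L_k|$ for all $u\le\log(1/\alpha'')$. For larger $u$ this inequality is trivial. Thus \eqref{eq:slack} holds with probability tending to one, and Theorem~\ref{thm:suf}(b) shows that power $(A(\varphi_k)-A_0(\varphi_k))/\pi_1$ is guaranteed.

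It remains to show that such rules come arbitrarily close to $\Pi(\alpha,\pi)$, which we may assume to be positive. Since $\alpha$ is not critical, some rule $\varphi_*$ with $A(\varphi_*)>0$ is feasible at a level below $\alpha$. If $\varphi$ is feasible at level $\alpha$, then $(1-\eta)\varphi+\eta\varphi_*$ is feasible at a level below $\alpha$ for every $\eta\in(0,1)$. Moreover, the $\varphi_k$ are dense among the rules for the distance $\E|\varphi(a,b)-\varphi'(a,b)|$. This distance bounds $|A_u(\varphi)-A_u(\varphi')|$ for all $u\in[0,\infty]$, and the claim follows.
\end{proof}

Let $\Pi_0(\alpha,\pi)$ be defined like $\Pi(\alpha,\pi)$, but with the constraint for $u=0$ only. This is the limiting power of the oracle which knows $\pi$ and thresholds the posterior probability of $H_j$ \citep{SC07}. By the proof of part (a), no procedure that controls the FDR merely in this one model guarantees more.

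\begin{coro}\label{cor:three}
In the rare event model the following holds.
\begin{itemize}
\item[(a)] If $\pi(\lambda-\mu>\Delta_*)=0$ for some $\Delta_*<\log(1/\alpha)$, then $\Pi(\alpha,\pi)=0$. For all $n$ and $N$, every valid procedure rejects nothing with probability at least $1-\alpha e^{\Delta_*}$.
\item[(b)] If $\pi(0<\lambda-\mu<\Delta_*)=0$ for some $\Delta_*>\log(1/\alpha)$, then $\Pi(\alpha,\pi)=\Pi_0(\alpha,\pi)$.
\end{itemize}
\end{coro}
\begin{proof}
In case (a) we have $A_{\Delta_*}=A$ and $\alpha e^{\Delta_*}<1$, so feasibility forces $A(\varphi)=0$. Also $\FDP_{\Delta_*}(\cR)=\ind\{\cR\neq\emptyset\}$, and Theorem~\ref{thm:nec} applies. In case (b) we have $A_u=A_0$ for $u<\Delta_*$, and $\alpha e^u>1$ for $u\ge\Delta_*$.
\end{proof}

\subsubsection*{Comments}
In this model the discrete BY procedure rejects a vanishing fraction of the hypotheses for every $\pi$, and so does BY, whose rejections it contains. Indeed, the totals are tight, and the $p$-value of a table with bounded total is bounded away from zero. So $r\ge cn$ rejections would force $G(PV_{(r)})$ to be of order $n$, whereas $\alpha r/D=O(n/\log n)$.

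We have so far asked for power that holds with high probability. The \emph{average power} $\E\,\TD(\cR)/(n\pi_1)$ can be larger, because a procedure may return a poor list with small probability. \citet{NW23} determined the effect of such lotteries for independent tests. Under arbitrary dependence it is as follows. Let
\[
\bar\Pi(\alpha,\pi)=\frac1{\pi_1}\sup\sum_iw_i\,(A(\psi_i)-A_0(\psi_i)).
\]
The supremum is over finitely many rules $\psi_i$ with $A(\psi_i)>0$ and weights $w_i\ge0$ with $\sum_iw_i\le1$, subject to $\sum_iw_iA_u(\psi_i)/A(\psi_i)\le\alpha e^u$ for all $u\ge0$.

\begin{theorem}\label{thm:avg}
In the rare event model, the largest average power of a procedure that is valid at level $\alpha$ converges to $\bar\Pi(\alpha,\pi)$. One sequence of valid procedures attains this limit for every $\pi$.
\end{theorem}
\begin{proof}
For the upper bound, take valid procedures and a subsequence along which the average power converges. Fix $\eta\in(0,1)$, put $c_i=\eta(1+\eta)^i$ for $i\ge0$, and let $I_i$ be the indicator of $c_i<|\cR|/n\le c_{i+1}$. Only finitely many $i$ occur. Along a further subsequence $\E I_i\to w_i$, and for each $i$ with $w_i>0$ Lemma~\ref{lem:limit} gives a rule $\psi_i$ with $A(\psi_i)\ge c_i$. Summing over these $i$ and using Theorem~\ref{thm:nec},
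\[
\sum_iw_i\frac{A_u(\psi_i)}{A(\psi_i)}\le\lim\sum_i\frac{\E[I_iV_u(\cR)]}{nc_i}\le(1+\eta)\alpha e^u .
\]
So the weights $w_i/(1+\eta)$ satisfy the constraints, and $\lim\E\,\TD(\cR)/n\le\eta+(1+\eta)\pi_1\bar\Pi(\alpha,\pi)$. Now let $\eta\to0$.

For attainment, use $\eps$ and the candidates $L_k$ from the proof of Theorem~\ref{thm:env}, and modify steps 3 and 4 of the audit. Consider weights $w_k\ge0$ with $\sum_kw_k\le1$ on the candidates of size at least $\eps n$, subject to
\begin{equation}\label{eq:lottery}
\sum_kw_k\hat V_u(L_k)/|L_k|\le(\alpha-\eps)e^{u-\eps}\qquad\text{for all }u\in\cU.
\end{equation}
Choose them to maximise $\sum_kw_k(|L_k|-\hat V_0(L_k))$. Return $L_k$ with probability $w_k$, and nothing with the remaining probability. The proof of Theorem~\ref{thm:suf}(a) applies with $\sum_kw_k\FDP_0(L_k)$ in place of $\FDP_0(L)$, so this procedure is valid.

Now take rules and weights as in the definition of $\bar\Pi$. Multiply the weights by $1-\eta$ and replace the rules by sufficiently close members of $(\varphi_k)$. The constraints then hold at a level below $\alpha$. By \eqref{eq:LLN}, the monotonicity argument following it and \eqref{eq:good}, these weights satisfy \eqref{eq:lottery} with probability tending to one. By \eqref{eq:good} again, the conditional expectation of $\TD(\cR)$ given the candidates and the data is then at least $\sum_kw_k(|L_k|-V_0^\eps(L_k))-3\eps n$. Apply \eqref{eq:LLN} and let the approximation errors tend to zero.
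\end{proof}

\subsection{Large effects}
If the effects tend to infinity, as they do for local alternatives with frequent events, only the constraint for $u=0$ remains. The list may then be a vanishing fraction of the hypotheses.

\begin{coro}\label{cor:large}
Fix $\eta\in(0,1)$, $c>0$ and $0<\alpha'<\alpha$, and let $0<\eps\le\min\{(\alpha-\alpha')/5,\eta c/2\}$. Set aside $\lceil\eta N\rceil$ subjects per group and compute a list $L$ from the others. Apply the audit to the subjects set aside and the responses in $L$, with $L$ as the only candidate. This procedure is valid at level $\alpha$. As $N\to\infty$, it returns $L$ with probability tending to one provided that
\begin{itemize}
\item[(i)] $\Pr(\FDP_0(L)\le\alpha')\to1$;
\item[(ii)] $\bar\rho(P)$ and $\bar\rho(Q)$, computed for the responses in $L$, tend to zero in probability;
\item[(iii)] the false hypotheses have $q_j\le1/2$ and $\Delta_j\ge cs_j$, and their smallest effect tends to infinity.
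\end{itemize}
\end{coro}
\begin{proof}
Apply Theorem~\ref{thm:suf} conditionally on $L$. In the smaller sample a false hypothesis has effect at least $\eta\Delta_j$ and scale at most $s_j$, and $\eta\Delta_j-\eps s_j\ge\eta\Delta_j/2\to\infty$. So eventually $V_u^\eps(L)=V_0(L)$ for all $u\le\log(1/\alpha')$, and (i) gives \eqref{eq:slack} for these $u$. For larger $u$, condition \eqref{eq:slack} is trivial.
\end{proof}

\subsubsection*{Comments}
Let $L$ come from Heyse's procedure with Fisher's exact tests at a level $\alpha''<\alpha'$. If the responses are independent and $|L|\to\infty$ in probability, then (i) and (ii) hold. For (ii), note that $\bar\rho\le1/|L|$. For (i), condition on the totals. The number of true hypotheses whose $p$-value satisfies $G(PV_j)\le\alpha''r$ is a sum of independent indicators with mean at most $\alpha''r$. It exceeds $\alpha'r$ with probability exponentially small in $r$, and we sum over $r$. Under (iii), Heyse's list thus acquires a guarantee for arbitrary dependence at the cost of an arbitrarily small fraction of the subjects and of the level.

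\section{Numerical examples}\label{sec:examples}
Let $\alpha=0.05$, so that $\log(1/\alpha)=2.996$. Let $\pi$ put mass $0.9$ on $(0.01,\,0.01)$ and mass $0.1$ on $(\Delta+0.01,\,0.01)$. Consider the rule that rejects when the treatment group has at least two events. It rejects a true hypothesis with limiting probability about $5\cdot10^{-5}$. Its power is $0.787$ for $\Delta=2.9$ and $0.817$ for $\Delta=3.1$, and in both cases its limiting FDR is below $0.001$. For a procedure that may assume independence, the two problems are therefore about equally easy. Under arbitrary dependence, Theorem~\ref{thm:env} and Corollary~\ref{cor:three} show that the best guaranteed power is $0$ in the first problem and more than $0.81$ in the second.

The simulation study of \citet{Doehler16} uses a rate of $0.10$ in one group and $0.15$, $0.25$ or $0.40$ in the other for the false hypotheses. Table~\ref{tab} lists the corresponding effects. Only the weak effect with $N=25$ lies below the threshold. In that scenario Theorem~\ref{thm:nec} shows that a valid procedure makes any discovery at all with probability at most $0.05\,e^{1.43}<0.21$, however large $n$ is. In the other five scenarios the rule of three asks for nothing beyond FDR control. These group sizes are too small for Theorem~\ref{thm:suf} to give a power statement.

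\begin{table}[ht]
\caption{Effects $\Delta$ for control rate $q=0.10$.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
 & $p=0.15$ & $p=0.25$ & $p=0.40$\\\midrule
$N=25$ & 1.43 & 4.56 & 10.14\\
$N=100$ & 5.72 & 18.23 & 40.55\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
For many rare binary responses that are in fact independent, we have found the limiting price of a guarantee under arbitrary dependence. It consists of the constraints $\FDP_u\le\alpha e^u$. Within these constraints, the discreteness of the data, the proportion of true hypotheses and the distribution of the rates can all be used in full. In particular, the adaptivity asked for by \citet{Doehler16} is possible in this model.

The audit is not ready for practical use. The functions $g_u$ come from an approximation argument, $N_0$ is very large, and we give no rate of convergence in Theorems~\ref{thm:env} and~\ref{thm:avg}. The audit also rejects nothing when the sample shows strong dependence. Some such restriction on the power statement is unavoidable, since $n$ copies of one response carry no more information than one. As a safeguard, the audit at level $\alpha_1$ can be combined with BY at level $\alpha-\alpha_1$, because the FDR of a union is at most the sum of the FDRs.

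We have not determined the optimal power for fixed $N$, for unequal group sizes, or for bounded effects when only a vanishing fraction of the hypotheses is rejected. Finally, Theorem~\ref{thm:nec} concerns marginal null hypotheses. It does not apply to procedures which assume that the responses with true hypotheses have the same joint distribution in both groups.

\begin{thebibliography}{99}
\bibitem[Bahadur and Savage(1956)]{BS56} Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem[Barber and Samworth(2025)]{BS25} Barber, R. F. and R. J. Samworth (2025). False discovery rate control with compound p-values. arXiv:2507.21465.
\bibitem[Benjamini and Hochberg(1995)]{BH95} Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
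\bibitem[Benjamini and Yekutieli(2001)]{BY01} Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.
\bibitem[Brennan et al.(2020)]{BVJ20} Brennan, J., R. K. Vinayak and K. Jamieson (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.
\bibitem[D\"ohler(2016)]{Doehler16} D\"ohler, S. (2016). A discrete modification of the Benjamini-Yekutieli procedure. arXiv:1612.04838.
\bibitem[D\"ohler et al.(2018)]{DDR18} D\"ohler, S., G. Durand and E. Roquain (2018). New FDR bounds for discrete and heterogeneous tests. \emph{Electron. J. Stat.} 12, 1867--1900.
\bibitem[Fithian and Lei(2022)]{FL22} Fithian, W. and L. Lei (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.
\bibitem[Guo and Rao(2008)]{GR08} Guo, W. and M. B. Rao (2008). On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference} 138, 3176--3188.
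\bibitem[Hanley and Lippman-Hand(1983)]{HL83} Hanley, J. A. and A. Lippman-Hand (1983). If nothing goes wrong, is everything all right? Interpreting zero numerators. \emph{JAMA} 249, 1743--1745.
\bibitem[Heyse(2011)]{Heyse11} Heyse, J. F. (2011). A false discovery rate procedure for categorical data. In \emph{Recent Advances in Biostatistics}, 43--58. World Scientific.
\bibitem[Huang et al.(2006)]{Huang06} Huang, Y., H. Xu, V. Calian and J. C. Hsu (2006). To permute or not to permute. \emph{Bioinformatics} 22, 2244--2248.
\bibitem[Jin(2008)]{Jin08} Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.
\bibitem[Nie and Wu(2023)]{NW23} Nie, Y. and Y. Wu (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\bibitem[Oh(2026)]{Oh26} Oh, S. (2026). Certifying a sufficient Gaussian dependence regime for learned weighted FDR control. arXiv:2611.33892.
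\bibitem[Sun and Cai(2007)]{SC07} Sun, W. and T. T. Cai (2007). Oracle and adaptive compound decision rules for false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102, 901--912.
\bibitem[Wasserman and Roeder(2009)]{WR09} Wasserman, L. and K. Roeder (2009). High-dimensional variable selection. \emph{Ann. Statist.} 37, 2178--2201.
\bibitem[Westfall and Troendle(2008)]{WT08} Westfall, P. H. and J. F. Troendle (2008). Multiple testing with minimal assumptions. \emph{Biom. J.} 50, 745--755.
\bibitem[Witsenhausen(1975)]{Wit75} Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 100--113.
\bibitem[Xu et al.(2025)]{Xu25} Xu, Z., A. Solari, L. Fischer, R. de Heide, A. Ramdas and J. Goeman (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.
\end{thebibliography}

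\appendix
\section*{Appendix 1}
Here we prove Lemmas~\ref{lem:gate} and~\ref{lem:open}. Put
\[
v_j=Np_j(1-p_j),\qquad d_j=\frac{1+\hat C_{jj}}{1+v_j}.
\]
We use the following case of an inequality of \citet{Wit75}. For any functions $f_j$ and $f_l$,
\begin{equation}\label{eq:wit}
|\Cov(f_j(X_{\cdot j}),f_l(X_{\cdot l}))|\le|\rho_{jl}|\sqrt{\Var f_j(X_{\cdot j})\,\Var f_l(X_{\cdot l})}.
\end{equation}
To check it, expand $f_j$ in the orthonormal basis of products of the standardised variables $X_{ij}$ over $i\in I$, where $I\subset\{1,\dots,N\}$, and do the same for $f_l$. The covariance equals $\sum_{I\ne\emptyset}\rho_{jl}^{|I|}\hat f_j(I)\hat f_l(I)$, and the Cauchy--Schwarz inequality gives \eqref{eq:wit}.

\subsection*{Proof of Lemma~\ref{lem:gate}}
Choose $K\ge1$ with $e^{1-K}\le\delta/2$. Then choose $\tau>0$ with $3\tau\le\delta/2$ and $18(1+K)\sqrt{2K\tau}\le\delta$. Put $\gamma=\tau^4$, so that $N\ge1/\gamma\ge2K$. For $x\in\{0,1\}^n$ define $z(x)\in\mathbb R^n$ by
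\[
z_j(x)=\frac{x_j-p_j}{\sqrt{n(1+v_j)}},\qquad\text{so that}\quad N\,\E\|z(X_1)\|^2\le1.
\]
Let $M$ be the matrix with rows $z(X_1),\dots,z(X_N)$ and let $\|M\|$ be its operator norm.

\emph{Step 1: a small $\Lambda$ forces a small $\|M\|$.} Let $\bar z$ be the mean of the rows. Centre the columns of $M$, and split them into a block $M_1$ with $d_j\le\tau^{-2}$ and a block $M_2$ with $d_j>\tau^{-2}$. Then
\[
\|M\|^2\le N\|\bar z\|^2+\|M_1\|^2+\|M_2\|^2 .
\]
The first term has expectation at most $1/N\le\tau^4$. The inner product of the centred columns $j$ and $l$ is $\sqrt{d_jd_l}\,\hat r_{jl}/n$. Therefore $\|M_1\|^2\le\tau^{-2}\Lambda(X)$. Bounding the norm of $M_2$ by its Frobenius norm gives $\|M_2\|^2\le\tau^2n^{-1}\sum_jd_j^2$.

Now $\hat C_{jj}\le\sum_i(X_{ij}-p_j)^2$, and this sum has mean $v_j$ and variance at most $v_j$. Hence $\E d_j^2\le1+v_j/(1+v_j)^2\le5/4$. It follows that $\E[\|M\|^2\ind\{\Lambda(X)\le\gamma\}]\le3\tau^2$, and by Markov's inequality
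\begin{equation}\label{eq:step1}
\Pr(\Lambda(X)\le\gamma,\ \|M\|^2>\tau)\le3\tau\le\delta/2 .
\end{equation}

\emph{Step 2: the set $T$.} Put $T=\{x:\|z(x)\|^2\le\tau\}$ and $\kappa=1-P(T)$. If $\|M\|^2\le\tau$, then all $X_i$ lie in $T$. So \eqref{eq:step1} gives the probability bound in (ii). Let $\sigma$ be the largest eigenvalue of
\[
\Sigma=N\,\E[z(X_1)z(X_1)^\top\ind\{X_1\in T\}],
\]
with unit eigenvector $\omega$. The sum $S=\sum_i\langle\omega,z(X_i)\rangle^2\ind\{X_i\in T\}$ has mean $\sigma$ and independent terms in $[0,\tau]$, and $S\le\|M\|^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
\[
\Pr(\|M\|^2\le\tau)\le e\,\E e^{-S/\tau}\le e^{1-\sigma/(2\tau)} .
\]
Also $\Pr(\|M\|^2\le\tau)\le(1-\kappa)^N\le e^{-N\kappa}$. If $\sigma>2K\tau$ or $N\kappa>K$, these bounds and \eqref{eq:step1} give (i). So assume $\sigma\le2K\tau$ and $N\kappa\le K$. In particular $\kappa\le1/2$.

\emph{Step 3: the variance bound.} Denote quantities under $P(\cdot\mid T)$ by a tilde. Under this distribution, $N$ times the covariance matrix of $z(X_1)$ has entries $r_{jl}/n$, where
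\[
r_{jl}=\tilde\rho_{jl}\sqrt{\frac{\tilde v_j\tilde v_l}{(1+v_j)(1+v_l)}} .
\]
This matrix is bounded by $2\Sigma$ in the positive semidefinite order. So its norm is at most $2\sigma$ and its trace at most $2$. Hence $n^{-2}\sum_{j,l}r_{jl}^2\le4\sigma$, and $n^{-2}\sum_{j,l}|r_{jl}|\le2\sqrt\sigma$.

The vector $X_{\cdot j}$ differs from a fixed constant vector with probability at most $N\min(\tilde p_j,1-\tilde p_j)\le2\tilde v_j$. Moreover $v_j\le\tilde v_j+N\kappa\le\tilde v_j+K$. Thus for $|f_j|\le1$,
\[
\widetilde{\Var}f_j(X_{\cdot j})\le\min(1,8\tilde v_j)\le\frac{9\tilde v_j}{1+\tilde v_j}\le9(1+K)\frac{\tilde v_j}{1+v_j}.
\]
By \eqref{eq:wit}, the covariance of $f_j(X_{\cdot j})$ and $f_l(X_{\cdot l})$ is at most $9(1+K)|r_{jl}|$. Summing over $j$ and $l$ bounds the variance by $18(1+K)\sqrt\sigma\,n^2\le\delta n^2$. \qed

\subsection*{Proof of Lemma~\ref{lem:open}}
The variance bound follows from \eqref{eq:wit}. For the first claim put $x_{ij}=X_{ij}-p_j$. From the identity $x_{ij}^2=p_j(1-p_j)+(1-2p_j)x_{ij}$ we get
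\[
\E\Big(\sum_ix_{ij}x_{il}\Big)^2\le\rho_{jl}^2v_jv_l+\frac{v_jv_l}N+|\rho_{jl}|\sqrt{v_jv_l}.
\]
Also $\hat C_{jl}=\sum_ix_{ij}x_{il}-N\bar x_j\bar x_l$ and $\E|N\bar x_j\bar x_l|\le\sqrt{v_jv_l}/N$. Hence $c_{jl}=\hat C_{jl}/\sqrt{(1+v_j)(1+v_l)}$ satisfies
\[
\E|c_{jl}|\le\sqrt{2|\rho_{jl}|+1/N}+1/N\le2\sqrt{|\rho_{jl}|+1/N}.
\]
With $a=\sum_iX_{ij}$ we have $\hat C_{jj}=a(N-a)/N\ge\min(a,N-a)/2$. For $v_j>0$ this gives
\[
\E\frac1{1+\hat C_{jj}}\le\E\frac2{1+a}+\E\frac2{1+N-a}\le\frac2{Np_j}+\frac2{N(1-p_j)}=\frac2{v_j}.
\]
So $\E d_j^{-1}\le3$ in all cases. Since $|\hat r_{jl}|\le1$ and $\hat r_{jl}=c_{jl}/\sqrt{d_jd_l}$, H\"older's inequality yields
\[
\E\hat r_{jl}^2\le\E|\hat r_{jl}|^{1/2}\le\sqrt{3\,\E|c_{jl}|}\le3(|\rho_{jl}|+1/N)^{1/4}.
\]
Finally use $\Lambda(X)^2\le n^{-2}\sum_{j,l}\hat r_{jl}^2$ and Jensen's inequality. \qed

\section*{Appendix 2}
Here we prove Lemma~\ref{lem:kernel}, omitting the index $j$. Put
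\[
d=N(p-q),\qquad s_0=\sqrt{1+Np(1-q)+Nq(1-p)}\le s.
\]
Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eps/4,\infty)$. We shall find a bounded function $g$ such that, for all large $N$,
\begin{equation}\label{eq:approx}
\sup_{p,q}\left|\E g(U,U')-\chi\left(\frac{d-u}{s_0}\right)\right|\le\frac\eps2 .
\end{equation}

\emph{Step 1: \eqref{eq:approx} suffices.} The function $g_u=g+\eps/2$ satisfies
\[
\ind\{d\le u\}\le\E g_u(U,U')\le\ind\{d\le u+\eps s/4\}+\eps.
\]
It remains to check that $0<d\le u+\eps s/4$ and $q\le1/2$ imply $\Delta\le u+\eps s$ for large $N$. In this case $p\le1/2+O(N^{-1/2})\le2/3$ and $p\le s/\sqrt N$. Therefore
\[
\Delta\le\frac d{1-p}\le(1+3p)\left(u+\frac{\eps s}4\right)\le u+\frac{3us}{\sqrt N}+\frac{3\eps s}4,
\]
which is at most $u+\eps s$ once $N\ge(12u/\eps)^2$.

\emph{Step 2: large counts.} Let $x=mp(1-q)$ and $y=mq(1-p)$ be the means of $U$ and $U'$. Define
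\[
Z(x,y)=\frac{x-y}{\sqrt{1+x+y}},\qquad
\Psi(x,y)=\chi\left(\frac{(x-y)/\eps-u}{\sqrt{1+(x+y)/\eps}}\right).
\]
Suppose that $x+y\to\infty$ and $Z(x,y)\to h\in[-\infty,\infty]$. Then $\Psi(x,y)\to\chi(h/\sqrt\eps)$. Moreover, $Z(U,U')$ converges in distribution to $h+\xi$, where $\xi$ is standard normal. Indeed, $(U+U')/(x+y)\to1$ in probability and $\Var(U-U')=x+y-(x-y)^2/m$. For finite $h$ this variance is asymptotic to $x+y$ and the central limit theorem applies. For infinite $h$ we use Chebyshev's inequality. The same limit holds if $U$ and $U'$ are replaced by independent Poisson variables with means $x$ and $y$. We write $\E_{x,y}$ for expectation in that Poisson model.

The functions $h\mapsto\E k(h+\xi)$ with $k\in C_0(\mathbb R)$ are dense in $C_0(\mathbb R)$. This follows from the Hahn--Banach theorem, because a finite signed measure annihilating them has zero convolution with the normal density, and hence zero Fourier transform. The function $\chi(h/\sqrt\eps)-\E\chi((h+\xi)/\sqrt\eps)$ belongs to $C_0(\mathbb R)$. So there is a continuous function $k_1$ on $[-\infty,\infty]$ with
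\[
|\E k_1(h+\xi)-\chi(h/\sqrt\eps)|\le\eps/8\qquad\text{for all }h\in[-\infty,\infty].
\]

\emph{Step 3: small counts.} The remainder $R(x,y)=\Psi(x,y)-\E_{x,y}k_1(Z(U,U'))$ is continuous. By Step 2, $\limsup|R(x,y)|\le\eps/8$ as $x+y\to\infty$. So $R$ is within $\eps/8$ of a function in $C_0([0,\infty)^2)$.

The span of the functions $e^{-x-y}x^ay^b$ with $a,b\in\mathbb N_0$ is dense in that space. For if a finite signed measure annihilates them, all derivatives of its Laplace transform vanish at $(1,1)$. By analyticity the transform vanishes on $(0,\infty)^2$, and so the measure is zero. Hence there is a finitely supported $k_2:\mathbb N_0^2\to\mathbb R$ with $|\E_{x,y}k_2(U,U')-R(x,y)|\le\eps/4$ for all $x$ and $y$. Put $g=k_1\circ Z+k_2$.

\emph{Step 4: uniformity.} Consider any sequence $(N,p,q)$ with $N\to\infty$. Note that $N/m\to1/\eps$, $d=(N/m)(x-y)$ and $s_0^2=1+(N/m)(x+y)$. Along a subsequence one of two cases occurs.

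In the first case $(x,y)$ converges. Then $(U,U')$ converges in total variation to a pair of independent Poisson variables, and $\chi((d-u)/s_0)-\Psi(x,y)\to0$. By Step 3 the error in \eqref{eq:approx} is at most $\eps/4+o(1)$.

In the second case $x+y\to\infty$ and $Z(x,y)$ converges to some $h\in[-\infty,\infty]$. Then $\E k_2(U,U')\to0$ and $\chi((d-u)/s_0)\to\chi(h/\sqrt\eps)$. By Step 2 the error is at most $\eps/8+o(1)$.

Thus no sequence with $N\to\infty$ can violate \eqref{eq:approx} infinitely often, which proves the lemma. \qed

\end{document}
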